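# On the Limit of Extrapolation to Lag Zero for Variance Estimation in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressing lagged squared differences on the lag and reading off the intercept estimates the error variance without fitting the mean function. The usual efficiency theory requires a mean of smoothness above $d/4$ in dimension $d$. In this paper, we determine how far extrapolation can be pushed below that level. The design is a regular lattice with $n$ points. The bias at lag $h$ is an unknown mixture of powers $|h|^\beta$, with $\beta$ in a given compact, conjugation-symmetric set $K\subset\mathbb C$, plus a remainder of order $|h|^\tau$. We assume that the leading exponent $\alpha$ is real, with $0<\alpha\le d/2$, $\alpha\le\tau\le\alpha+d/2$ and $\tau<2$. The minimax exponent is then given by an obstacle problem for subharmonic functions, which we solve explicitly for $K=[\alpha,\tau]$. A linear combination of lagged squared differences attains this exponent for errors with four moments, and under normal errors no estimator does better. In particular, let $d\le2$ and let the mean be an unknown superposition of fractional Brownian fields with Hurst indices at least $H$. Efficient estimation is possible if $H$ exceeds $d\{\pi/(8\arctan 2^{-1/2})-1/2\}\approx0.138\,d$, and root-$n$ estimation is impossible if $H$ is below this value.

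*Key words and phrases:* Difference-based estimator, extrapolation, minimax rate, nugget effect, residual variance, subharmonic function.

## 1. INTRODUCTION

Suppose that the data follow the model
$$Y_i=g_i+\varepsilon_i,\qquad i\in\Lambda=\{1,\dots,N\}^d .$$
Here $g_i$ is the value of an unknown mean function at $x_i=i/N$, and $n=N^d$. The errors are i.i.d. with mean zero, variance $\sigma^2$ and finite fourth moment. If they were observed, one would use $\tilde\sigma^2=n^{-1}\sum_i\varepsilon_i^2$. We call an estimator of $\sigma^2$ *efficient* if it matches the mean squared error (MSE) of $\tilde\sigma^2$ to first order:
$$\mathrm{MSE}=\frac1n\operatorname{var}(\varepsilon^2)+o\Big(\frac1n\Big).\tag{1}$$

Difference-based estimators of fixed order (Rice, 1984, Hall, Kay and Titterington, 1990, Dette, Munk and Wagner, 1998) avoid fitting the mean but miss (1). Müller and Stadtmüller (1999) and Tong and Wang (2005) computed squared differences at many lags and extrapolated them to lag zero. Dai, Tong and Zhu (2017) combined this regression with differences of higher order. Their unified estimator attains (1) for smooth means, and the order of the difference sequence determines the power of the lag in its bias. In all these methods, the powers are a few integers known in advance.

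For a rough mean, the powers are fractional and unknown, and there may be many of them. If one assumes only Hölder smoothness $H$, the minimax root mean squared error is of order $\max(n^{-1/2},n^{-2H/d})$ (Wang et al., 2008, Cai, Levine and Wang, 2009). Extrapolation then cannot improve the rate, and (1) is out of reach for $H<d/4$. Close pairs of points improve the rate under random design, but the threshold stays at $d/4$ (Shen et al., 2020, Aronow and Lopatto, 2026, Dobriban et al., 2026).

At the other extreme, one may model the mean as a random process with finitely many parameters. See Chen, Simpson and Ying (2000) and Tang, Zhang and Banerjee (2021) for the nugget effect, Gloter and Hoffmann (2007) and Szymanski (2022) for fractional Brownian motion in noise, and arXiv:2612.19977 for a recent general treatment. That approach requires the form of the covariance to be specified.

Our goal is to find what extrapolation can achieve between these extremes, when the bias consists of powers of the lag whose number, exponents and coefficients are all unknown. To our knowledge, the minimax rate in this setting has not been determined before. Under the restrictions stated in Section 2, we obtain three results.

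(i) For every set of permitted exponents, we find the minimax rate up to a factor $n^{o(1)}$. Extrapolation attains it, and it is a lower bound for all estimators under normal errors.

(ii) For a real interval of exponents, the minimax exponent is explicit. For superpositions of fractional Brownian fields with $d\le2$, the efficiency threshold is $0.138\ldots d$ in place of $d/4$.

(iii) The classical rate $n^{-2H/d}$ returns in the limit when complex exponents with growing imaginary parts are permitted.

Several tools come from elsewhere. The duality between linear estimators and two-point lower bounds follows Donoho (1994) and Polyanskiy and Wu (2019). Polyanskiy, Suresh and Wu (2017) evaluated such a duality by complex analysis in another problem, and Trefethen (2020) discusses fractional-power error bounds in analytic continuation. The passage from subharmonic to holomorphic functions is due to Demailly (1992). Random means that imitate noise were used by Wang et al. (2008).

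Section 2 introduces the estimator, and Section 3 states its optimality. Section 4 gives comparisons, and Section 5 lists what remains open. All proofs are in the supplementary material at the end.

## 2. AN EXTRAPOLATION FRAMEWORK FOR VARIANCE ESTIMATION

### 2.1 Methodology

Consider the lags $k\in\mathbb Z^d$ with $0<|k|\le N/2$, and let $h_k=|k|/N$. Let $\Lambda_k=\{i\in\Lambda:i+k\in\Lambda\}$ and $n_k=\#\Lambda_k\ge2^{-d}n$. Define
$$s_k=\frac1{2n_k}\sum_{i\in\Lambda_k}(Y_{i+k}-Y_i)^2,\qquad b_k(g)=\frac1{2n_k}\sum_{i\in\Lambda_k}(g_{i+k}-g_i)^2,$$
so that $E(s_k)=\sigma^2+b_k(g)$. Tong and Wang (2005) approximate $b_k(g)$ by a multiple of $h_k^2$. We allow a mixture of powers instead. The following condition is in force throughout.

**Condition A.** The numbers $\alpha$ and $\tau$ satisfy $0<\alpha\le d/2$, $\alpha\le\tau\le\alpha+d/2$ and $\tau<2$. The set $K\subset\{\beta\in\mathbb C:\alpha\le\operatorname{Re}\beta\le\tau\}$ is compact, is symmetric about the real axis, and contains $\alpha$.

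Let $\mathcal G(K,\tau,M)$ be the set of mean vectors for which some complex measure $\mu$ on $K$, of total variation at most $M$, satisfies
$$\Big|b_k(g)-\operatorname{Re}\int_Kh_k^\beta\,\mu(d\beta)\Big|\le Mh_k^\tau\qquad\text{for all }0<|k|\le N/2.\tag{2}$$
The smoothness of such a mean, in the mean square sense, is $H=\alpha/2$. Complex exponents represent oscillations in the logarithm of the lag. If $\tau=\alpha$, then (2) says only that $b_k(g)=O(h_k^{2H})$, which is the classical assumption.

For real weights with $\sum_kw_k=1$, define
$$Q(w)=\max_{\beta\in K}\Big|\sum_kw_kh_k^\beta\Big|+\sum_k|w_k|h_k^\tau+\Big(\frac1n\sum_kw_k^2\Big)^{1/2}.$$
The three terms control the mixture, the remainder and the noise. Let $w^*$ minimize this convex function. Our estimator is
$$\hat\sigma^2=\sum_kw_k^*s_k.\tag{3}$$
The weights depend only on $N$, $d$, $K$ and $\tau$. In particular, no exponent is estimated.

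### 2.2 Random Mean Functions

A centered Gaussian mean has semivariogram $\gamma$ if $E(g_i-g_j)^2=2\gamma(x_i-x_j)$ for all $i,j$. Random means are always independent of the errors. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Lemma 1.** *Let $g$ be centered Gaussian with semivariogram $\gamma$. Suppose that, for $0<|h|\le2\sqrt d$, we have $|\gamma(h)|\le m|h|^\alpha$ and the second partial derivatives of $\gamma$ are bounded by $m|h|^{\alpha-2}$. Then*
$$\Big\|\max_kh_k^{-\tau}|b_k(g)-\gamma(k/N)|\Big\|_2\le Cm(\log N)^{3/2}.$$

Thus an expansion of $\gamma$ in powers carries over to the sample path, at a logarithmic cost in $M$. This covers isotropic Matérn and powered exponential fields whose leading power is $\alpha$, and finite sums of such fields with larger leading powers allowed. The bound $\tau\le\alpha+d/2$ reflects the size of the sampling fluctuation of $b_k(g)$.

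Our main example is the class $\mathcal F(H,M)$ of centered Gaussian means with
$$\gamma(h)=\int_{[2H,2]}|h|^\beta\,\mu(d\beta),\qquad\mu\ge0,\quad\mu([2H,2])\le M.$$
These are the superpositions of independent fractional Brownian fields with Hurst indices at least $H$. There is no remainder term in this model.

## 3. THE LIMIT OF EXTRAPOLATION

### 3.1 Bias-Variance Tradeoff

The weights enter the risk through the entire function $\beta\mapsto\sum_kw_k|k|^\beta$, which equals one at the origin. The mixture restricts its size on $K$, the remainder restricts it on the line $\operatorname{Re}\beta=\tau$, and the noise restricts it on the line $\operatorname{Re}\beta=-d/2$. Taking logarithms leads to the following problem.

Let $\Pi=\{\operatorname{Re}\beta<\tau\}$. Let $\mathcal U$ be the set of subharmonic functions $u$ on $\Pi$ such that
$$u\le\tau\ \text{ on }\Pi,\qquad u(\beta)\le\operatorname{Re}\beta\ \text{ on }K\cap\Pi,\qquad u\le d/2\ \text{ on }\{\operatorname{Re}\beta\le-d/2\}.\tag{4}$$
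Define
$$\rho=\rho(K,\tau)=\sup_{u\in\mathcal U}u(0).$$
The constant $\alpha$ belongs to $\mathcal U$, so $\alpha\le\rho\le\tau$.

**Theorem 1.** *Assume Condition A. For every $\eta>0$ and every $g\in\mathcal G(K,\tau,M)$,*
$$\|\hat\sigma^2-\tilde\sigma^2\|_2\le C(1+M)N^{-\rho+\eta},$$
*where $C$ depends only on $\eta,d,K,\tau$ and a bound for $E\varepsilon^4$. In particular, if $\rho>d/2$, then $\hat\sigma^2$ satisfies (1) uniformly over the class.*

Fix a nondegenerate compact interval $I\subset(0,\infty)$. For a class $\mathcal C$ of means, let
$$R_n(\mathcal C)=\inf_T\ \sup_{g\in\mathcal C,\ \sigma^2\in I}E(T-\sigma^2)^2,$$
where the errors are normal and the infimum is over all estimators.

**Theorem 2.** *Under Condition A, for every fixed $M>0$,*
$$R_n\{\mathcal G(K,\tau,M)\}=N^{-2\min(\rho,\,d/2)+o(1)}.$$

Hence neither higher-order differences nor nonlinear methods can improve the exponent of (3).

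### 3.2 Real Exponents

**Theorem 3.** *Assume Condition A with $K=[\alpha,\tau]$. Put $\ell=\tau-\alpha$, $L=\tau+d/2$ and $\kappa=\cos\{\pi\ell/(2L)\}$.*

(a) *If $L\le d$, then $\rho=\sqrt{\alpha(2\tau-\alpha)}$.*

(b) *If $L\kappa\ge d$, then*
$$\rho=\frac{2d}\pi\arccos\Big(\frac1\kappa\cos\frac{\pi\tau}{2L}\Big).$$

(c) *If $L\kappa<d<L$, put*
$$c_1=\ell-\frac{2L}\pi\arccos\frac dL,\qquad c_2=\frac{c_1d}{\sqrt{L^2-d^2}},\qquad c_3=\frac{c_2L}d .$$
*Let $z>0$ solve $z+(2L/\pi)\arctan(z/c_2)=\tau$, and put $q=\sqrt{z^2-c_1^2}$. Then $\rho=q+(2d/\pi)\arctan(q/c_3)$.*

*Moreover, $\rho>d/2$ if*
$$\sqrt2\,\cos\frac{\pi\tau}{2\tau+d}<\cos\frac{\pi(\tau-\alpha)}{2\tau+d},\tag{5}$$
*and $\rho<d/2$ if the strict inequality in (5) is reversed.*

For $\tau=\alpha$, part (a) gives the classical rate $N^{-\alpha}=n^{-2H/d}$. The other end of the range, $\tau=\alpha+d/2$, governs the fractional model.

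**Theorem 4.** *Let $d\in\{1,2\}$, $0<H<d/4$ and $M>0$. Put $\alpha=2H$, $\tau=\alpha+d/2$ and $K=[\alpha,\tau]$. Then*
$$R_n\{\mathcal F(H,M)\}=N^{-2\min(\rho,\,d/2)+o(1)},$$
*with $\rho$ as in Theorem 3. Define*
$$H^*=d\Big\{\frac{\pi}{8\arctan(2^{-1/2})}-\frac12\Big\}=0.1380\ldots\times d.$$

(a) *If $H>H^*$, then $\hat\sigma^2$ satisfies (1) uniformly over $\mathcal F(H,M)$ and over error laws with bounded fourth moment.*

(b) *If $H<H^*$, then $nR_n\{\mathcal F(H,M)\}$ tends to infinity at a polynomial rate.*

The classes $\mathcal F(H,M)$ decrease as $H$ increases. The weights for any one $H>H^*$ therefore give an efficient estimator for all smoother superpositions as well.

## 4. COMPARISONS

### 4.1 Comparison Between Sets of Exponents

**Proposition 1.** *Assume Condition A.*

(a) *If $K$ is finite, then $\rho=\min\{\tau,\ d\tau/(\tau+d/2)\}$.*

(b) *If $K$ contains $\{\alpha+iy:|y|\le T\}$, then $\alpha\le\rho\le\alpha+(2/\pi)(\tau-\alpha)\arctan(\alpha/T)$.*

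Finitely many known powers can thus be removed at no cost in the exponent, and (1) holds for every $\alpha>0$ provided that $\tau>d/2$. Rapid oscillation in the logarithm of the lag restores the classical exponent as $T\to\infty$. Unknown real powers lie between these two cases.

### 4.2 Comparison with Other Estimators

For $\gamma(h)=|h|^{2H}$, the Rice estimator has bias $N^{-2H}$. A regression on $h_k^2$ does not remove this power. For example, with $d=1$, first-order differences and $m$ lags, where $m\to\infty$ and $m/n\to0$, the unified estimator has bias asymptotic to
$$\Big(\frac mn\Big)^{\alpha}\int_0^1\frac{9-15x^2}4\,x^\alpha\,dx=\frac{3(2-\alpha)}{2(\alpha+1)(\alpha+3)}\Big(\frac mn\Big)^\alpha,\qquad\alpha=2H.$$
Table 1 compares the rates. Its last row is evaluated from Theorem 3.

TABLE 1. *Exponent $a$ in the worst-case root mean squared error $n^{-a+o(1)}$ over $\mathcal F(H,M)$, for $d\le2$*

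| $H/d$ | 0.025 | 0.05 | 0.10 | 0.125 | 0.15 | 0.20 |
|---|---|---|---|---|---|---|
| Rice estimator | 0.05 | 0.10 | 0.20 | 0.25 | 0.30 | 0.40 |
| Estimator (3), minimax | 0.226 | 0.320 | 0.442 | 0.482 | 0.5 | 0.5 |

The gain also reaches three dimensions. For $d=3$, the values $\alpha=1$ and $\tau=1.9$ satisfy (5). By Lemma 1 and Theorem 1, the estimator is then efficient over $\mathcal F(1/2,M)$, although $1/2<d/4$.

## 5. CONCLUSION

We have determined the minimax exponent for variance estimation when the bias of lagged differences is a mixture of powers, and shown that extrapolation to lag zero attains it. For unknown superpositions of fractional Brownian fields with $d\le2$, the boundary of efficient estimation is $0.138\ldots d$. This does not contradict the Hölder lower bound, because (2) is an additional structural assumption.

Several questions remain. We do not decide whether the root-$n$ rate is attainable at $H=H^*$, and we do not identify the factors $N^{o(1)}$. The results are asymptotic, and we have not studied finite-sample performance. The expansion (2) is isotropic, and $K$ and $\tau$ are inputs to the estimator. Finally, the restriction $\tau<2$ comes from first-order differences. The higher-order ordinary sequences recommended by Dai, Tong and Zhu (2017) are the natural tool for removing it.

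## SUPPLEMENTARY MATERIAL

Constants $C$ do not depend on $N$. We write $\Gamma_x$ for the line $\operatorname{Re}\beta=x$. The maximum principle is used in its extended form: for a subharmonic function that is bounded above, the boundary point at infinity may be ignored (Ransford, 1995, Theorem 3.6.9).

### S1. Proof of Lemma 1

Two lag-$k$ increments whose base points differ by $j$ have covariance
$$R(j)=\gamma\{(j+k)/N\}+\gamma\{(j-k)/N\}-2\gamma(j/N).$$
If $|j|\le2|k|$, then $|R(j)|\le Cmh_k^\alpha$. Otherwise, Taylor's formula gives $|R(j)|\le Cmh_k^2|j/N|^{\alpha-2}$. Since $\alpha\le\tau<2$, in both cases
$$|R(j)|\le Cm\,h_k^\tau\{(|j|+1)/N\}^{\alpha-\tau}.$$
Using $2(\tau-\alpha)\le d$, we obtain
$$\operatorname{var}\{b_k(g)\}\le\frac1{2n_k}\sum_{|j|\le\sqrt dN}R(j)^2\le Cm^2h_k^{2\tau}\log N.$$
The variable $b_k(g)-\gamma(k/N)$ is a centered Gaussian quadratic form. By hypercontractivity, its $L^p$ norm is at most $p-1$ times its $L^2$ norm for $p\ge2$ (Janson, 1997, Theorem 5.10). There are at most $Cn$ lags, so the choice $p=\max(2,\log n)$ bounds the maximum as claimed. ∎

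### S2. Proof of Theorem 1

*Step 1: the risk is controlled by $Q$.* Write $s_k-\tilde\sigma^2=b_k(g)+T_{1k}+T_{2k}-T_{3k}$, where, with sums over $i\in\Lambda_k$,
$$T_{1k}=\frac1{n_k}\sum(g_{i+k}-g_i)(\varepsilon_{i+k}-\varepsilon_i),\qquad T_{2k}=\frac1{2n_k}\sum(\varepsilon_i^2+\varepsilon_{i+k}^2)-\tilde\sigma^2,\qquad T_{3k}=\frac1{n_k}\sum\varepsilon_i\varepsilon_{i+k}.$$
By (2), $|\sum_kw_kb_k(g)|\le MQ(w)$. The $T_{3k}$ are centered, have variance $\sigma^4/n_k$, and are uncorrelated except that $T_{3k}=T_{3,-k}$. Hence $\|\sum_kw_kT_{3k}\|_2\le CQ(w)$.

Since $b_k(g)\le2Mh_k^\alpha$, we have $\|T_{1k}\|_2^2\le CMh_k^\alpha/n$. Also,
$$\|T_{2k}\|_2^2\le\operatorname{var}(\varepsilon^2)(n_k^{-1}-n^{-1})\le Ch_k/n.$$
Condition A implies $\tau-d/2\le\min(\alpha,1)$. By the inequality of arithmetic and geometric means,
$$\|T_{1k}+T_{2k}\|_2\le C(1+M)\big(n^{-1}h_k^{\tau-d/2}\big)^{1/2}\le C(1+M)\big(h_k^\tau+n^{-1/2}|k|^{-d/2}\big).$$
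Multiply by $|w_k|$, sum, and use the Cauchy–Schwarz inequality with $\sum_k|k|^{-d}\le C\log N$. This gives
$$\Big\|\sum_kw_ks_k-\tilde\sigma^2\Big\|_2\le C(1+M)(\log N)^{1/2}Q(w).\tag{6}$$

It remains to construct good weights. Fix $u\in\mathcal U$ with $\rho'=u(0)\ge\alpha$, and fix $0<\eta<\min(\alpha,1)/4$. Constants may now depend on $u$ and $\eta$.

*Step 2: a holomorphic function.* We use the theorem of Ohsawa and Takegoshi (1987) in the following form. There is an absolute constant $C$ such that, for every subharmonic $\psi$ on the unit disc with $\psi(0)>-\infty$, some holomorphic $f$ satisfies $f(0)=1$ and $\int|f|^2e^{-\psi}\le Ce^{-\psi(0)}$.

The map $\varphi(\beta)=\beta/(2\tau-\beta)$ sends $\Pi$ onto the disc. Take $\psi=2(\log N)\,u\circ\varphi^{-1}$ and $B=f\circ\varphi$. Then $B(0)=1$ and
$$\int_\Pi|B|^2N^{-2u}|\varphi'|^2\le CN^{-2\rho'}.$$
For a disc $\mathcal D\subset\Pi$ with center $\beta$ and fixed radius, the mean value inequality gives
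$$|B(\beta)|\le C(1+|\beta|)^2N^{\sup_{\mathcal D}u-\rho'}.$$

Let $K_\eta=K\cap\{\operatorname{Re}\beta\le\tau-2\eta\}$. By upper semicontinuity and compactness, $u\le\operatorname{Re}\beta+\eta$ on discs of some fixed radius around all $\beta\in K_\eta$. Together with (4), this yields
$$|B(\beta)|\le C(1+|\beta|)^2N^{-\rho'}\times\begin{cases}N^\tau,&\operatorname{Re}\beta\le\tau-\eta,\\ N^{d/2},&\operatorname{Re}\beta\le-d/2-\eta,\\ N^{\operatorname{Re}\beta+\eta},&\beta\in K_\eta.\end{cases}\tag{7}$$
These three sets are symmetric about the real axis. Averaging $B(\beta)$ with $\overline{B(\bar\beta)}$, we may therefore assume that $B$ is real on the real axis.

*Step 3: weights on the logarithmic scale.* Let $\phi$ be a smooth probability density supported in $[0,1]$, and set
$$B_1(\beta)=B(\beta)N^{\eta\beta}\int\phi(t)e^{\beta t}\,dt,\qquad F(t)=\frac1{2\pi i}\int_{\Gamma_x}B_1(\beta)e^{-\beta t}\,d\beta.$$
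The transform of $\phi$ decays faster than any power of $|\beta|$ on $\Pi$. Hence $F$ is real and smooth, and it does not depend on $x\le\tau-\eta$. Letting $x\to-\infty$ shows that $F(t)=0$ for $t<\eta\log N$.

The choices $x=\tau-\eta$ and $x=-d/2-\eta$ give, by (7),
$$|F^{(j)}(t)|\le C_jN^{3\eta-\rho'}(e^t/N)^{\eta-\tau}\qquad(j\ge0,\ t\in\mathbb R),\tag{8}$$
$$|F(t)|\le CN^{d/2+\eta-\rho'}e^{dt/2}\qquad(t\le\log N).\tag{9}$$
By Fourier inversion, $\int F(t)e^{\beta t}dt=B_1(\beta)$ for $\operatorname{Re}\beta<\tau-\eta$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. With $\varsigma$ the surface area of the unit sphere in $\mathbb R^d$, define
$$\tilde w_k=\frac{F(\log|k|)\,\chi(h_k)}{\varsigma|k|^d}.$$

*Step 4: evaluation of $Q$.* Let $\beta\in K_\eta\cup\{0\}$. The summand of $\sum_k\tilde w_kh_k^\beta$ is a smooth function of $k\in\mathbb R^d$, supported in $N^\eta\le|k|\le N/2$. By (8), its derivatives of order $j\ge1$ have $L^1$ norm at most $C_jN^{3-\eta j}$. Poisson summation with $j$ large thus replaces the sum by an integral, with error $O(N^{-2})$.

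By (8) again, removing $\chi$ from the integral costs at most
$$CN^{3\eta-\rho'}\int_{1/4}^\infty h^{\operatorname{Re}\beta+\eta-\tau}\,\frac{dh}h\le CN^{3\eta-\rho'}.$$
Since $\rho'<2$, we conclude that
$$\sum_k\tilde w_kh_k^\beta=N^{-\beta}B_1(\beta)+O(N^{3\eta-\rho'}).$$
At $\beta=0$, this shows that $\sum_k\tilde w_k\to1$. On $K_\eta$, the right side is $O(N^{3\eta-\rho'})$ by (7).

The remaining points of $K$, and the second term of $Q$, are covered by
$$\sum_k|\tilde w_k|h_k^{\tau-2\eta}\le CN^{3\eta-\rho'}\sum_k|k|^{-d}h_k^{-\eta}\le CN^{4\eta-\rho'}.$$
Finally, (9) gives $n^{-1}\sum_k\tilde w_k^2\le CN^{2\eta-2\rho'}\log N$.

Normalizing $\tilde w$ to have sum one, we obtain $Q(w^*)\le CN^{4\eta-\rho'}$. We may take $\rho'$ arbitrarily close to $\rho$ and $\eta$ arbitrarily small, so (6) proves the bound. When $\rho>d/2$, (1) follows from the triangle inequality. ∎

### S3. Proof of Theorem 2

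The upper bound follows from Theorem 1. The submodel $g=0$ gives the parametric bound $R_n\ge c/n$. We show that $R_n\ge c\Delta^2$ as well, where
$$\delta=(\log N)^{-d-2},\qquad\Delta=\delta N^{-\rho}.$$

*Step 1: a mixture of powers that is almost constant.* Let $G(\beta)=(1-\beta/3)^{-d-2}$. Let $\mathcal A$ be the complex span of the functions $G(\beta)|k|^\beta$, for $k\in\mathbb Z^d\setminus\{0\}$. Its members are holomorphic near $\overline\Pi$ and vanish at infinity in $\overline\Pi$.

Suppose that a nonzero $B\in\mathcal A$ satisfies $|B(\beta)N^{-\beta}|\le1$ on $K\cup\Gamma_\tau$ and $|B|N^{-d/2}\le1$ on $\Gamma_{-d/2}$. By the maximum principle, $\log|B|/\log N$ belongs to $\mathcal U$. Hence $N^{-\rho}|B(0)|\le1$.

By the Hahn–Banach and Riesz theorems, there are complex measures $\nu$ on $K\cup\Gamma_\tau$ and $\nu'$ on $\Gamma_{-d/2}$, each of total variation at most one, such that
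$$N^{-\rho}B(0)=\int B(\beta)N^{-\beta}\,\nu(d\beta)+N^{-d/2}\int B(\beta)\,\nu'(d\beta),\qquad B\in\mathcal A.$$
Put $D(h)=\operatorname{Re}\int G(\beta)|h|^\beta\,\nu(d\beta)$, with $D(0)=0$. Take $B=G(\beta)|k|^\beta$ and use $|G|\le1$ on $\Gamma_{-d/2}$. This gives
$$|D(k/N)-N^{-\rho}|\le n^{-1/2}|k|^{-d/2},\qquad k\ne0.\tag{10}$$

*Step 2: valid semivariograms.* Let $P$ be the projection onto vectors with sum zero. For an even function $\gamma$ with $\gamma(0)=0$, put
$$S(\gamma)=-P\,[\gamma(x_i-x_j)]_{i,j}\,P.$$
If $S(\gamma)$ is positive semidefinite, then a centered Gaussian vector with this covariance has semivariogram $\gamma$. Write $S_\beta$ for $S(|\cdot|^\beta)$.

For $0<\operatorname{Re}\beta<2$, we have the standard representation
$$|h|^\beta=A(\beta)\int_{\mathbb R^d}\frac{1-\cos\langle\omega,h\rangle}{|\omega|^{d+\beta}}\,d\omega,\qquad A(\beta)=\frac{\beta\,2^{\beta-1}\Gamma\{(d+\beta)/2\}}{\pi^{d/2}\,\Gamma(1-\beta/2)}.$$
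For a real vector $\xi$ with sum zero, it follows that
$$\xi^\top S_\beta\,\xi=A(\beta)\int|\hat\xi(\omega)|^2|\omega|^{-d-\beta}\,d\omega,\qquad\hat\xi(\omega)=\sum_j\xi_je^{i\langle\omega,x_j\rangle}.\tag{11}$$

The function $A$ is positive on $(0,2)$. By Stirling's formula, $|A(\beta)|\le C(1+|\beta|)^{d/2+\tau}$ on $K\cup\Gamma_\tau$, so $GA$ is bounded there. Also $|\omega|^{-\operatorname{Re}\beta}\le|\omega|^{-\alpha}+|\omega|^{-\tau}$. Hence, for some constant $C_0$,
$$-C_0(S_\alpha+S_\tau)\le S(D)\le C_0(S_\alpha+S_\tau).$$

Let $a\ge C_0\delta$, and let $\gamma_+$ be any nonnegative mixture of real powers in $[\alpha,\tau]$. Define
$$\gamma_0(h)=a(|h|^\alpha+|h|^\tau)+\gamma_+(h),\qquad\gamma_1=\gamma_0+\delta D.$$
Both $S(\gamma_0)$ and $S(\gamma_1)$ are positive semidefinite.

*Step 3: two indistinguishable models.* Let $\sigma_0^2=\min I$. In model 0, let $g\sim N\{0,S(\gamma_0)\}$ and $\sigma^2=\sigma_0^2+\Delta$. In model 1, let $g\sim N\{0,S(\gamma_1)\}$ and $\sigma^2=\sigma_0^2$. Denote the covariance matrices of $Y$ by $\Sigma_0$ and $\Sigma_1$. Both are at least $\sigma_0^2\,\mathrm{Id}$.

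Let $\mathcal E$ have zero diagonal and off-diagonal entries $D(x_i-x_j)-N^{-\rho}$. Then $S(D)=N^{-\rho}P-P\mathcal EP$, and so
$$\Sigma_1-\Sigma_0=-\Delta(\mathrm{Id}-P)-\delta P\mathcal EP.$$
By (10), the Frobenius norm satisfies $\|\mathcal E\|_F^2\le C\log N$. Therefore
$$\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F\le C\{\Delta+\delta(\log N)^{1/2}\}\to0.$$
The Kullback–Leibler divergence between the two laws of $Y$ thus tends to zero, and so does their total variation distance.

*Step 4: membership in the class.* Take $a=C_0\delta$ and $\gamma_+=0$. Since $\alpha\in K$, each of $\gamma_0$ and $\gamma_1$ is a mixture over $K$ of total variation $O(\delta)$, plus a term $O(\delta|h|^\tau)$. Since $(1+|\beta|^2)G(\beta)$ is bounded on $K\cup\Gamma_\tau$, Lemma 1 applies with $m=C\delta$. As $\delta(\log N)^{3/2}\to0$, under both models $g\in\mathcal G(K,\tau,M)$ with probability tending to one.

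By Step 3, for any estimator $T$, the two probabilities of $|T-\sigma^2|\ge\Delta/2$ add up to at least $1-o(1)$. Hence some $g$ in the class and some $\sigma^2\in I$ give this event probability at least $1/2-o(1)$. This proves $R_n\ge c\Delta^2$. ∎

### S4. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Put $\zeta=\tau-\beta$. Then $\Pi$ becomes the right half-plane, $K$ becomes $[0,\ell]$, and $\Gamma_{-d/2}$ becomes the line $\operatorname{Re}\zeta=L$.

In each case we exhibit a bounded continuous $u\in\mathcal U$ that attains the bounds (4) on $\Gamma_\tau$ and on a closed set, off which it is harmonic. By the maximum principle, such a function dominates every member of $\mathcal U$, so $\rho=u(0)$. We write $u=\operatorname{Re}\beta+v$. Each $v$ below is nonnegative and vanishes on $K$, and hence satisfies the sub-mean inequality there.

(a) Take $v=\operatorname{Re}\sqrt{\zeta^2-\ell^2}$. It vanishes on $K\cup\Gamma_\tau$ and is harmonic elsewhere. The function $u$ is bounded, so $u\le\tau\le d/2$ by the maximum principle. Thus $\rho=\sqrt{\tau^2-\ell^2}$.

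(b) On the strip $0\le\operatorname{Re}\zeta\le L$, take
$$v=\frac{2d}\pi\operatorname{Re}\arccos\Big(\frac1\kappa\cos\frac{\pi\zeta}{2L}\Big).\tag{12}$$
The argument of $\arccos$ maps the open strip minus $K$ onto the right half-plane minus $[1,\infty)$. So $v$ is bounded and harmonic there. It equals $0$ on $K\cup\Gamma_\tau$ and $d$ on $\Gamma_{-d/2}$.

Extend $u$ by the constant $d/2$ to $\operatorname{Re}\zeta>L$, where $v$ then has slope one in $\operatorname{Re}\zeta$. On the line $\operatorname{Re}\zeta=L$, with $\theta=\pi\operatorname{Im}\zeta/(2L)$, the slope from inside the strip is
$$\frac dL\,\frac{\cosh\theta}{\sqrt{\kappa^2+\sinh^2\theta}}\le\frac d{L\kappa}\le1.$$
The slope does not decrease across the line, so $u$ is subharmonic. The maximum principle gives $u\le\tau$, and the value of (12) at $\zeta=\tau$ is the stated formula.

(c) Here $c_1>0$ and $c_3^2=c_1^2+c_2^2$. For $\operatorname{Re}z>0$, put
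$$\zeta(z)=z+\frac{2L}\pi\arctan\frac z{c_2},\qquad q=\sqrt{z^2-c_1^2},\qquad V=q+\frac{2d}\pi\arctan\frac q{c_3}.$$
The boundary segment $z=iy$, $|y|<c_2$, is mapped by $\zeta$ onto the imaginary axis. For $y>c_2$,
$$\zeta(iy)=L+i\{y+(2L/\pi)\operatorname{artanh}(c_2/y)\},$$
whose imaginary part descends from infinity to a minimum $y_0$ and then returns to infinity. Thus $\zeta$ is the Schwarz–Christoffel map onto the right half-plane minus the two rays $\{\operatorname{Re}\zeta=L,\ |\operatorname{Im}\zeta|\ge y_0\}$. It sends $[0,c_1]$ to $[0,\ell]$.

Let $v=\operatorname{Re}V$, regarded as a function of $\zeta$. It equals $0$ on $K\cup\Gamma_\tau$, equals $d$ on the rays, and is harmonic elsewhere. The function $u=\tau+\operatorname{Re}(V-\zeta)$ is bounded and continuous. Direct differentiation gives $dV/d\zeta=z/q$.

On the rays, the slope of $v$ in $\operatorname{Re}\zeta$ is therefore $|y|/(y^2+c_1^2)^{1/2}$. The side facing $\operatorname{Re}\zeta>L$ corresponds to the larger value of $|y|$, so the slope increases across each ray. The two tips are removable points. Hence $u$ is subharmonic.

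On the segment between the tips, the derivative of $u$ in $\operatorname{Im}\zeta$ is $-\operatorname{Im}(z/q)$. This has the sign of $\operatorname{Im}\zeta$, because $z/q=(1-c_1^2/z^2)^{-1/2}$. So $u$ is at most its value $d/2$ at the tips. The maximum principle now gives all the bounds in (4), and evaluation at $\zeta=\tau$ gives the formula.

For the last assertion, note that for all parameter values the maximum principle on the slit strip bounds $\rho$ from above by the expression in (b). That expression is below $d/2$ if (5) is strictly reversed.

Now suppose that (5) holds. With $x=\pi d/(4L)\in(0,\pi/2)$, it reads $\sqrt2\sin x<\kappa\le1$. Hence $x<\pi/4$, and concavity gives $\sin x\ge2\sqrt2\,x/\pi$. It follows that $\kappa>d/L$. So case (b) applies and gives $\rho>d/2$. ∎

*Proof of Proposition 1.* (a) Drop the constraint on $K$. If $\tau\le d/2$, the largest admissible function is the constant $\tau$. Otherwise, it equals $d/2$ to the left of $\Gamma_{-d/2}$ and is linear in $\operatorname{Re}\beta$ from there to $\Gamma_\tau$. Its value at the origin is the stated one. Adding
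$$\eta\sum_{\beta'\in K\cap\Pi}\log\Big|\frac{\beta-\beta'}{2\tau-\overline{\beta'}-\beta}\Big|,$$
which is nonpositive and equals $-\infty$ on $K\cap\Pi$, produces a member of $\mathcal U$. Now let $\eta\downarrow0$.

(b) We may assume that $\alpha<\tau$. Every $u\in\mathcal U$ is at most $\alpha$ on the given segment and at most $\tau$ on the rest of $\Gamma_\alpha$. In the half-plane $\operatorname{Re}\beta<\alpha$, the latter set has harmonic measure $(2/\pi)\arctan(\alpha/T)$ at the origin. ∎

### S5. Proof of Theorem 4

Condition A holds for the stated parameters. By Lemma 1, a mean from $\mathcal F(H,M)$ belongs to $\mathcal G(K,\tau,M+Z)$ for a random $Z$ with $\|Z\|_2\le C(\log N)^{3/2}$. Applying Theorem 1 conditionally on $g$ gives $\|\hat\sigma^2-\tilde\sigma^2\|_2\le N^{-\rho+o(1)}$ uniformly.

For $\tau=2H+d/2$, condition (5) becomes
$$\tan\frac{\pi d}{4(2H+d)}<2^{-1/2},$$
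that is, $H>H^*$. The parametric lower bound again follows from $g=0$. It remains to prove $R_n\ge c\Delta^2$ within $\mathcal F(H,M)$, where no remainder term is available.

Use the notation of Section S3. Split $D=D_K+D_\tau$ according to the restrictions of $\nu$ to $K$ and to $\Gamma_\tau\setminus K$. Since $K$ is real, $D_K(h)=\int_K|h|^\beta\mu_1(d\beta)$ for a real signed measure $\mu_1$ of bounded total variation. Choose
$$a=M/3,\qquad\gamma_+(h)=\delta\int_K|h|^\beta\,|\mu_1|(d\beta),\qquad\gamma_2=\gamma_0+\delta D_K.$$
For large $N$, both $\gamma_0$ and $\gamma_2$ define members of $\mathcal F(H,M)$.

Let model 2 have $g\sim N\{0,S(\gamma_2)\}$ and $\sigma^2=\sigma_0^2$, so that $Y$ has covariance
$$\Sigma_2\ge a(S_\alpha+S_\tau)+\sigma_0^2\,\mathrm{Id}.$$
By Step 3 of Section S3, models 0 and 1 are asymptotically indistinguishable. It suffices to show the same for models 1 and 2.

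We have $\Sigma_1-\Sigma_2=\delta S(D_\tau)$, and (11) gives $-CS_\tau\le S(D_\tau)\le CS_\tau$. If symmetric matrices satisfy $-X\le X'\le X$, then $\operatorname{tr}\{(X-X')(X+X')\}\ge0$, so $\|X'\|_F\le\|X\|_F$. Therefore
$$\|\Sigma_2^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}\|_F^2\le C\delta^2\sum_{j=1}^n\lambda_j^2,\tag{13}$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma_2^{-1/2}S_\tau\Sigma_2^{-1/2}$. They all lie in $[0,1/a]$.

Let $\Omega\ge\max(1,\log n)$ and $p=\lceil e^2\sqrt d\,\Omega\rceil$. Consider the vectors $\xi$ orthogonal to all polynomials of degree less than $p$ in the design points. They form a subspace of codimension at most $p^d$. For such $\xi$ and $|\omega|\le\Omega$, Taylor's formula gives
$$|\hat\xi(\omega)|\le\sqrt n\,|\xi|\,\frac{(\sqrt d\,|\omega|)^p}{p!}\le\sqrt n\,|\xi|\,e^{-\Omega}\frac{|\omega|}\Omega\le|\xi|\frac{|\omega|}\Omega .$$
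Split the integral (11) at $|\omega|=\Omega$, and use $\tau<2$ and $\tau-\alpha=d/2$. We obtain
$$\xi^\top S_\tau\xi\le C\Omega^{-\tau}|\xi|^2+C\Omega^{-d/2}\xi^\top S_\alpha\xi\le C\Omega^{-d/2}\,\xi^\top\Sigma_2\xi.$$
By the Courant–Fischer theorem, $\lambda_j\le C\Omega^{-d/2}$ for $j>p^d$. Hence $\lambda_j^2\le C/j$ for $j\ge C(\log n)^d$, and $\sum_j\lambda_j^2\le C(\log N)^d$.

The right side of (13) thus tends to zero. Models 0 and 2 both lie in the class, their error variances differ by $\Delta$, and their total variation distance tends to zero. This gives $R_n\ge c\Delta^2$ and completes the proof. ∎
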